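# INDIVIDUAL ERRORS IN SIMULTANEOUS GREEDY APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy algorithms VWGA, SWGA1 and SWGA2 expand $N\ge2$ elements $f^1,\dots,f^N$ of a Hilbert space along one common sequence of elements of a dictionary $\mathcal D$. We ask how well they approximate a single one of these elements. If $f^1\in A_1(\mathcal D)$ and the others lie in the unit ball, we find the worst-case error for $f^1$ after $m$ steps, up to absolute constants, for every weakness sequence. For constant weakness $t$ its order is $\min\{1,\sqrt N/(t\ln(m+1))\}$. If all the elements belong to $A_1(\mathcal D)$, then the SWGA2 with $t=1$ needs, in the worst case, $N^{3.73\ldots+o(1)}$ steps to bring every error below a small fixed constant. A different selection rule does this in $O(N)$ steps.

## 1. Introduction

A greedy expansion adapts its terms to the element being expanded. When several elements share one sequence of terms, each of them is also altered by the terms chosen for the others. The subject of this paper is how much one element can lose in this way.

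We begin with the notation. Let $H$ be a real Hilbert space and $\mathcal D$ a dictionary, that is, a set of unit vectors with dense span. Let $A_1(\mathcal D)$ be the closed convex hull of $\pm\mathcal D$, and let $\|f\|_{\mathcal D}:=\sup_{g\in\mathcal D}|\langle f,g\rangle|$. For $F=(f^1,\dots,f^N)$ and $g\in H$ write
$$\langle F,g\rangle:=(\langle f^1,g\rangle,\dots,\langle f^N,g\rangle).$$
The $\ell_q$-norm of a numerical vector is denoted by $|\cdot|_q$. Positive constants $c,C$ are absolute unless a dependence is indicated. Fix $1\le q\le\infty$ and a weakness sequence $\tau=\{t_k\}_{k=1}^\infty\subset[0,1]$.

**Simultaneous Weak Greedy Algorithm ($q$-SWGA).** *Start from $F_0:=F$. For $m\ge1$ obtain $F_m=(f_m^1,\dots,f_m^N)$ as follows.*

1. *Choose $\varphi_m\in\mathcal D$ with*
$$|\langle F_{m-1},\varphi_m\rangle|_q\ge t_m\sup_{g\in\mathcal D}|\langle F_{m-1},g\rangle|_q .$$

2. *Put*
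$$f_m^i:=f_{m-1}^i-\langle f_{m-1}^i,\varphi_m\rangle\varphi_m,\qquad i=1,\dots,N.$$

The case $q=\infty$ is the Vector Weak Greedy Algorithm (VWGA) of Lutoborski and Temlyakov [7]. The case $q=2$ is the SWGA2 of Leviatan and Temlyakov [5]. Their SWGA1 requires in the first step only that
$$|\langle F_{m-1},\varphi_m\rangle|_2\ge t_m\max_i\|f_{m-1}^i\|_{\mathcal D},\tag{1.1}$$
so it includes all realizations of the other two. We call an algorithm *pure* if $t_k=1$ for all $k$. For $N=1$ the pure algorithms reduce to the Pure Greedy Algorithm (PGA).

The following estimate is Theorem 3.1 of [5].

**Theorem 1.1.** *If $\tau$ is nonincreasing and $f^1,\dots,f^N\in A_1(\mathcal D)$, then the VWGA, SWGA1 and SWGA2 satisfy*
$$\sum_{i=1}^N\|f_m^i\|^2\le N^2\Big(1+\frac1N\sum_{k=1}^mt_k^2\Big)^{-t_m/(2N^{1/2}+t_m)}.$$

To control the residuals one by one, Leviatan and Temlyakov introduce a further algorithm, the AWGA, which serves the elements in turn. It has a power rate with exponent of order $N^{-1/2}$ [5, Theorem 3.5]. The proof for $f^i$ uses no assumption on the other elements.

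This raises two questions about the algorithms of Theorem 1.1. Do they give any rate for an element of $A_1(\mathcal D)$ whose companions are arbitrary? And when all the elements belong to $A_1(\mathcal D)$, does the largest residual obey a better estimate than the one that follows from the sum of squares?

To answer the first question, put $\Delta_s:=\{k:2^s\le k<2^{s+1}\}$ and
$$\Lambda_m:=\Lambda_m(\tau):=\sum_{s\ge0}\Big(2^{-s}\sum_{k\in\Delta_s,\ k\le m}t_k^2\Big)^{1/2}.$$
For $t_k\equiv t$ this is of order $t\ln(m+1)$. Livshitz and Temlyakov [6] proved that $\Lambda_m\to\infty$ suffices for convergence of the Weak Greedy Algorithm. Novikov [8] recently showed that this condition is equivalent to Temlyakov's criterion [11]. By [5, Theorem 3.4], it is therefore also the convergence criterion for the three simultaneous algorithms. We show that the size of $\Lambda_m$ determines an exact order of approximation.

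Let $R_m(\tau,N)$ be the supremum of $\|f_m^1\|$ over all $H$ and $\mathcal D$, all $F$ with
$$f^1\in A_1(\mathcal D),\qquad \|f^i\|\le1,\quad i=2,\dots,N,\tag{1.2}$$
and all choices of $\varphi_1,\dots,\varphi_m$ allowed by the algorithm.

**Theorem 1.2.** *For each of the VWGA, SWGA1 and SWGA2, every weakness sequence $\tau$, and all $N\ge2$, $m\ge1$,*
$$c\min\Big\{1,\frac{\sqrt N}{\Lambda_m(\tau)}\Big\}\le R_m(\tau,N)\le C\min\Big\{1,\frac{\sqrt N}{\Lambda_m(\tau)}\Big\}.$$
*The lower estimate holds for the $q$-SWGA with any $1\le q\le\infty$.*

Thus a rate survives arbitrary companions, but a single companion can make it logarithmic. The examples for Theorem 1.2 depend on $m$. For the pure algorithms we also determine how slowly one fixed expansion can converge.

**Theorem 1.3.** *Consider the pure VWGA, SWGA1 or SWGA2, and let $\{\eta_m\}_{m\ge1}$ be positive and nonincreasing. The following are equivalent.*

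(i) $\sum_m\eta_m^2\,m^{-1}\ln m<\infty$.

(ii) *There exist $N$, $H$, $\mathcal D$, a vector $F$ with $f^1$ a multiple of an element of $A_1(\mathcal D)$, and a realization such that $\|f_m^1\|\ge\eta_m$ for all $m$.*

*Under* (i) *one can take $N=2$ and $f^1$ a multiple of a dictionary element, with the inequality valid for every realization.*

In particular, the error in (ii) is always $o(1/\ln m)$, but it can exceed $1/(\ln m\,\ln\ln m)$ for all large $m$. This can happen to an element that the PGA would recover in one step.

For the second question we need the sharp exponent of the PGA. Let $\gamma=1.152\ldots$ be the root of
$$(1+\gamma)^{\frac1{2+\gamma}}\Big(1+\frac1{1+\gamma}\Big)=1+\frac1\gamma,\qquad\text{and let}\qquad\alpha:=\frac{\gamma}{2(2+\gamma)}=0.182\ldots.\tag{1.3}$$
Improving on [2] and [4], Sil'nichenko [9] proved the rate $m^{-\alpha}$ on $A_1(\mathcal D)$. The matching lower estimate is due to Klusowski and Siegel [3, Theorem 1].

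**Theorem 1.4.** *For every $\beta>\alpha$ there are $\mathcal D$, $f\in A_1(\mathcal D)$ and a realization of the PGA whose residuals satisfy $\|f_m\|\ge c(\beta)(m+1)^{-\beta}$ for all $m\ge0$.*

Let $R_m^\infty(N)$ be the supremum of $\max_i\|f_m^i\|$ over all $H$ and $\mathcal D$, all $f^1,\dots,f^N\in A_1(\mathcal D)$, and all allowed choices of $\varphi_1,\dots,\varphi_m$.

**Theorem 1.5.** *For the pure SWGA2, every $\beta>\alpha$, and all $N,m\ge1$,*
$$\min\Big\{\frac1{260},\ c(\beta)\sqrt N\Big(\frac Nm\Big)^{\beta}\Big\}\le R_m^\infty(N)\le C\sqrt N\Big(\frac Nm\Big)^{\alpha}.$$
*The upper estimate holds even for $(\sum_i\|f_m^i\|^2)^{1/2}$. The lower estimate holds for the pure $q$-SWGA with any $1\le q\le\infty$.*

Fix $0<\varepsilon<1/260$. The pure SWGA2 brings the root mean square error below $\varepsilon$ in $O(N)$ steps. To do so for every element it needs, in the worst case,
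$$N^{1+\frac1{2\alpha}+o(1)},\qquad 1+\frac1{2\alpha}=3.73\ldots,$$
steps, and no other $q$ gives a smaller exponent. This loss is caused by the selection rule. In Theorem 3.1 we change only step 1 and obtain $\max_i\|f_m^i\|\le\sqrt2\,(1+m/N)^{-1/128}$ for elements of $A_1(\mathcal D)$.

The closest earlier construction is the equalizer of [6], used in [5, Section 2]. It slows down the approximation of one element by exploiting the freedom of weak steps. A pure algorithm has no such freedom. Our main new device, the relay, lets a companion force the algorithm to carry out an equalizer on $f^1$. Theorems 1.2 and 1.3 are proved in Section 2, and Theorem 1.5 in Section 3. The only earlier result we use without proof is Theorem 1.4.

## 2. Rate of convergence of an individual residual

For a finite set $I\subset\mathbb N$ put
$$\Lambda(I):=\sum_{s\ge0}\Big(2^{-s}\sum_{k\in I\cap\Delta_s}t_k^2\Big)^{1/2}.$$
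This set function is subadditive, and each term of the outer sum is at most 1. We begin with an inequality of Hardy type, of the kind used in the convergence proofs of [6].

**Lemma 2.1.** *Let $\xi,\zeta\in\ell_2$ be nonnegative, and suppose that $t_k\le\zeta_k\sum_{j\le k}\xi_j$ for $k\in I$. Then $\Lambda(I)\le4|\xi|_2|\zeta|_2$.*

*Proof.* Let $X_s$ and $Z_s$ be the $\ell_2$-norms of $\xi$ and $\zeta$ on $\Delta_s$. For $k\in\Delta_s$ we have $\sum_{j\le k}\xi_j\le\sum_{r\le s}2^{r/2}X_r$. Hence
$$\Lambda(I)\le\sum_sZ_s\sum_{r\le s}2^{(r-s)/2}X_r\le(1-2^{-1/2})^{-1}|\xi|_2|\zeta|_2.\qquad\square$$

**Theorem 2.1.** *Under assumption (1.2), every realization of the SWGA1 satisfies*
$$\sum_{k=1}^m\|f_{k-1}^1\|^2(\Lambda_k^2-\Lambda_{k-1}^2)\le CN,\qquad m=1,2,\dots.\tag{2.1}$$

*Proof.* Denote
$$a_k:=\|f_k^1\|^2,\quad x_k:=|\langle f_{k-1}^1,\varphi_k\rangle|,\quad y_k:=|\langle F_{k-1},\varphi_k\rangle|_2,\quad b_k:=1+\sum_{j\le k}x_j .$$
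Then $a_k=a_{k-1}-x_k^2$. The same identity for all components gives $\sum_ky_k^2\le N$. Since $f_k^1\in b_kA_1(\mathcal D)$, we have $a_k\le b_k\|f_k^1\|_{\mathcal D}$, and (1.1) yields
$$t_ka_{k-1}\le y_kb_{k-1}.\tag{2.2}$$

For $i\ge0$ consider the interval $I_i:=\{k\le m:4^{-i-1}<a_{k-1}\le4^{-i}\}$, and put $Y_i^2:=\sum_{k\in I_i}y_k^2$. Suppose that $I_i$ is nonempty, with first element $n$. Its part below $4^in$ meets at most $2i+1$ of the blocks $\Delta_s$. For the remaining part define
$$\xi_j:=2\cdot4^{-i}n^{-1/2}\,\mathbf 1_{\{j\le4^in\}}+x_j\mathbf 1_{\{n\le j\le m\}}.$$
Since $\sum_{j\ge n}x_j^2\le a_{n-1}\le4^{-i}$, we have $|\xi|_2\le3\cdot2^{-i}$. Also $b_{n-1}\le2n^{1/2}$, so $b_{k-1}\le\sum_{j\le k}\xi_j$ for $4^in\le k\le m$. By (2.2), Lemma 2.1 applies to this part with $\zeta_k:=4^{i+1}y_k\mathbf 1_{I_i}(k)$. Thus
$$\Lambda(I_i)\le2i+1+48\cdot2^iY_i .$$
It follows that the left side of (2.1) does not exceed
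$$\sum_i4^{-i}\Big(\sum_{l\le i}\Lambda(I_l)\Big)^2\le\sum_i\Big(\sum_{l\le i}2^{l-i}\big(2^{-l}(2l+1)+48Y_l\big)\Big)^2 .$$
By Young's convolution inequality this is at most $C(1+\sum_lY_l^2)\le CN$. $\square$

We turn to the examples. The first ingredient is a version of the equalizer of [6] and [5], with equal angles. Let $H_0:=\ell_2$, with standard basis $\{e_n\}$.

**Equalizer.** Let $\rho>0$ and natural numbers $n_0,n_1,\dots$ be given. We define unit vectors $w_j\in H_0$ and
$$p_0:=\rho e_1,\qquad p_j:=p_{j-1}-\langle p_{j-1},w_j\rangle w_j ,$$
in stages $s=0,1,\dots$. Stage $s$ starts from the vector $\rho_s2^{-s/2}(e_1+\dots+e_{2^s})$, where $\rho_0=\rho$, and consists of $2^sn_s$ steps. For $n=1,\dots,2^s$ in turn, it uses the vectors
$$w=\sin\frac{\pi l}{4n_s}\,e_n-\cos\frac{\pi l}{4n_s}\,e_{n+2^s},\qquad l=1,\dots,n_s.$$

Each step turns the component in the plane of $e_n,e_{n+2^s}$ through the angle $\pi/(4n_s)$ and multiplies its length by the cosine of that angle. So the next stage starts from a vector of the required form, and
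$$\rho_{s+1}^2=\rho_s^2\cos^{2n_s}\frac{\pi}{4n_s}\ge2^{-1/n_s}\rho_s^2,\tag{2.3}$$
with equality if $n_s=1$. Here we used that $-x^{-2}\ln\cos x$ increases on $(0,\pi/4]$. If step $j$ belongs to stage $s$, then
$$j\ge2^s,\qquad|p_{j-1}|_\infty\le\rho_s2^{-s/2},\qquad\|p_j\|\ge\rho_{s+1}.\tag{2.4}$$

Let $J$ be $\{1,\dots,M\}$ or $\mathbb N$. To each $j\in J$ we attach the following system.

**Relay.** Let $H_j$ be a 13-dimensional space spanned by unit vectors $\psi_1,\dots,\psi_4,h,\chi_1,\dots,\chi_8$ with
$$\langle\psi_a,h\rangle=-\frac{\sqrt2}6,\qquad\langle\psi_a,\chi_b\rangle=\frac1{12}\qquad\text{for all }a,b,$$
all other pairs being orthogonal. Such vectors exist, because the off-diagonal $4\times9$ block of the prescribed Gram matrix has Hilbert–Schmidt norm $2/3<1$. The $j$th relay consists of the fourteen unit vectors
$$(g_{j,1},\dots,g_{j,14}):=\Big(\psi_1,\dots,\psi_4,\ \frac{h+w_j}{\sqrt2},\ \frac{h-w_j}{\sqrt2},\ \chi_1,\dots,\chi_8\Big)$$
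in $H_j\oplus H_0$. Their indices form three *groups*: $\{1,\dots,4\}$, $\{5,6\}$ and $\{7,\dots,14\}$. Put $\theta_l:=1$ for $l\le6$, $\theta_l:=1/2$ for $7\le l\le14$, $\theta_{15}:=0$, and
$$u_{j,r}:=\sum_{r<l\le14}\theta_lg_{j,l},\qquad0\le r\le14.$$

The middle group will perform the $j$th step of the equalizer. The first group prevents it from being selected too early, and the last group removes what is left of $u_{j,0}$.

We work in $H:=H_0\oplus\bigoplus_{j\in J}H_j$ with the dictionary $\mathcal D:=\{e_n\}\cup\{g_{j,l}\}$. Note that $\|u_{j,0}\|^2=8$. For $r\ne5$ we have $u_{j,r}\in H_j$, while the component of $u_{j,5}$ in $H_0$ is $-w_j/\sqrt2$. Direct calculation gives the following values of $\langle u_{j,r},g_{j,l}\rangle$:
$$\begin{array}{c|ccc}
 & l\le4 & l=5,6 & l\ge7\\ \hline
r\le4 & \mathbf 1_{\{l>r\}} & (2+r)/6 & (10-r)/12\\
r=5 & 1/6 & \mathbf 1_{\{l>r\}} & 1/2\\
r\ge6 & (14-r)/24 & 0 & \tfrac12\mathbf 1_{\{l>r\}}
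\end{array}\tag{2.5}$$

Fix a partition of $J$ into sets $J_2,\dots,J_N$, some of which may be empty. A *position* is a vector $F$ of the following form. First,
$$f^i=\sum_{j\in J_i}z_ju_{j,r_j},\qquad i=2,\dots,N,$$
with real square summable $z_j$. Second, for some $\nu\in J$ we have $r_j\ge6$ for $j<\nu$, $r_\nu\le5$, and $r_j=0$ for $j>\nu$. Third,
$$f^1=\begin{cases}p_{\nu-1},&r_\nu\le4,\\ p_{\nu-1}-\langle p_{\nu-1},g_{\nu,5}\rangle g_{\nu,5},&r_\nu=5.\end{cases}$$
The position has *height at most* $\lambda$ if
$$13|p_{\nu-1}|_\infty\le\lambda\qquad\text{and}\qquad|z_j|\theta_{r_j+1}\le\lambda\quad\text{for all }j.$$
An element $g_{j,l}$ is *due* if $l>r_j$ and $l$ lies in the same group as $r_j+1$.

**Lemma 2.2.** *Let $F$ be a position of height at most $\lambda$.*

(a) *If $g\in\mathcal D$ is not due, then $|\langle F,g\rangle|_1<\lambda$.*

(b) *Let $g_{j,l}$ be due, with $j\in J_i$. Then the $i$th coordinate of $\langle F,g_{j,l}\rangle$ is $z_j\theta_l$. If $l\in\{5,6\}$, then $j=\nu$ and the first coordinate is $\pm\langle p_{\nu-1},w_\nu\rangle/\sqrt2$. All other coordinates vanish.*

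(c) *Step 2 of the algorithm with $g_{j,r_j+1}$ replaces $u_{j,r_j}$ by $u_{j,r_j+1}$. The two steps with $g_{\nu,5}$ and $g_{\nu,6}$ turn $p_{\nu-1}$ into $p_\nu$. Here $j\le\nu$ and $r_j<14$.*

*Proof.* Each $w_j$ has at most two nonzero coordinates. Hence $\|p\|_{\mathcal D}\le|p|_\infty$ for $p\in H_0$, and
$$\|f^1\|_{\mathcal D}\le2|p_{\nu-1}|_\infty<\lambda/6.$$
For (a) it remains to show that $\sum_j|z_j\langle u_{j,r_j},g\rangle|\le5\lambda/6$.

If $g=e_n$, only the term $j=\nu$ can be nonzero, and it is at most $\lambda/\sqrt2$. Let $g=g_{j,l}$. By (2.5), the $j$th term is at most $\frac56|z_j|\theta_{r_j+1}\le5\lambda/6$. Another term can be nonzero only if $r_\nu=5$, $j\ne\nu$ and $l\in\{5,6\}$. In that case it is the $\nu$th term, and it is at most $\lambda/2$. But then $r_j=0$ or $r_j\ge6$, so (2.5) bounds the $j$th term by $\lambda/3$. This proves (a).

Statement (b) follows from (2.5), the orthogonality of the spaces $H_j$, and $g_{\nu,5}\perp g_{\nu,6}$. Statement (c) follows from (b) and the identity $g_{\nu,5}-g_{\nu,6}=\sqrt2\,w_\nu$. $\square$

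Now let $\{d_j\}_{j\in J}$ be nonincreasing and square summable, with
$$d_j\ge13|p_{j-1}|_\infty.\tag{2.6}$$
Give $g_{j,l}$ the *weight* $d_j\theta_l$. List these elements in order of nonincreasing weight, breaking ties lexicographically in $(j,l)$. If $J$ is finite, end the list at $g_{M,6}$. Denote the list by $\varphi_1,\varphi_2,\dots$ and its weights by $\lambda_1\ge\lambda_2\ge\cdots$. The first six elements of each relay appear consecutively, and these blocks of six appear in the order of $j$.

**Lemma 2.3.** *Let $0\le z_j\le d_j$, and suppose that $z_j\ge t_kd_j$ whenever $\varphi_k$ belongs to the $j$th relay. Put*
$$f^1:=\rho e_1,\qquad f^i:=\sum_{j\in J_i}z_ju_{j,0},\quad i=2,\dots,N.$$
*Then, for every $q$, the list is an allowed sequence of choices for the $q$-SWGA, and*
$$\|f_k^1\|\ge\|p_k\|,\qquad k\in J.\tag{2.7}$$
*If $z_j=d_j$ and the numbers $d_j$, $d_j/2$ $(j\in J)$ are all distinct, then (2.7) holds for every realization of the pure $q$-SWGA or the pure SWGA1.*

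*Proof.* By Lemma 2.2 and induction, $F_{k-1}$ is a position in which $\varphi_k$ is due. Its height is at most $\lambda_k$. Indeed, all unused relay elements have weight at most $\lambda_k$, and one of them is $g_{\nu,6}$, of weight $d_\nu$.

By (b), $|\langle F_{k-1},\varphi_k\rangle|_q\ge t_k\lambda_k$. By (a) and (b), $|\langle F_{k-1},g\rangle|_q\le\lambda_k$ for every $g$, except possibly for due elements of a middle group. If there are such elements, then $\varphi_k$ is one of them, and they give the same value of the norm. So $\varphi_k$ is allowed.

The first residual equals $p_k$ after the use of $g_{k,6}$, which happens later than step $k$. Since norms of residuals do not increase, (2.7) follows.

Under the additional assumptions, every $g$ other than the due elements of the relay containing $\varphi_k$ satisfies
$$|\langle F_{k-1},g\rangle|_1<\lambda_k\le|\langle F_{k-1},\varphi_k\rangle|_\infty .$$
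No pure algorithm can choose such a $g$. Renumbering elements within a group preserves the construction, since an interchange of $g_{j,5}$ and $g_{j,6}$ only replaces $w_j$ by $-w_j$. Hence every realization follows the list, up to such a renumbering. $\square$

*Proof of Theorem 1.2.* Theorem 2.1 gives $\|f_m^1\|^2\Lambda_m^2\le CN$. Together with $\|f_m^1\|\le1$, this is the upper estimate.

For the lower estimate we may assume that $t_k=0$ for $k>m$. We may also assume that $\Lambda:=\Lambda_m>0$, since otherwise every choice is allowed. Put
$$\bar t_s:=\Big(2^{-s}\sum_{k\in\Delta_s}t_k^2\Big)^{1/2},\qquad\xi_j:=\Big(\frac1\Lambda\sum_{s:\,2^s\ge j}2^{-s}\bar t_s\Big)^{1/2},\qquad S_k:=\sum_{j\le k}\xi_j$$
(compare [8, Lemma 3.1]). The sequence $\xi$ is nonincreasing and $|\xi|_2=1$. For $k\in\Delta_s$ we have $S_k^2\ge4^s\xi_{2^s}^2\ge2^s\bar t_s/\Lambda$. Therefore
$$\sum_{k\le m}t_k^2S_k^{-2}\le\Lambda\sum_s\bar t_s=\Lambda^2.\tag{2.8}$$

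Let $k_{-1}:=0$ and $k_s:=\max\{k\le m:S_k\le7\cdot2^{s/2}\}$ for $s\ge0$. Let $\sigma$ be the first $s$ with $k_s=m$. For $s<\sigma$,
$$S_{k_s}-S_{k_{s-1}}\ge7\cdot2^{s/2}-1-7\cdot2^{(s-1)/2}\ge2^{s/2}.$$
With $\varepsilon_s:=\sum_{k_{s-1}<j\le k_s}\xi_j^2$, the Cauchy inequality gives $2^s\le(k_s-k_{s-1})\varepsilon_s$.

Take the equalizer with $n_s:=\lfloor1/\varepsilon_s\rfloor$ for $s<\sigma$ and $n_s:=m$ for $s\ge\sigma$. A stage $s<\sigma$ then has at most $k_s-k_{s-1}$ steps. So each step $j\le m$ belongs to a stage $s\le\sigma$ with $j\le k_s$. Also $\sum_{s\le\sigma}1/n_s\le2\sum_s\varepsilon_s+1\le3$. By (2.3) and (2.4),
$$|p_{j-1}|_\infty\le\rho\min\{1,7/S_j\}\quad(j\le m),\qquad\|p_m\|^2\ge\rho^2/8.$$

Apply Lemma 2.3 with $M=m$,
$$d_j:=13\rho\min\{1,7/S_j\},\qquad z_j:=d_j\max\{t_k:\varphi_k\text{ belongs to the }j\text{th relay}\}.$$
One of $\varphi_1,\dots,\varphi_k$ belongs to a relay with index at least $k/14$. Since $\xi$ is nonincreasing, this gives $\lambda_k\le d_{\lceil k/14\rceil}\le C\rho/S_k$. By (2.8),
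$$\sum_jz_j^2\le4\sum_{k\le m}t_k^2\lambda_k^2\le C\rho^2\Lambda^2 .$$

Choose $\rho:=c\min\{1,\sqrt N/\Lambda\}$, with $c$ so small that each number $8z_j^2$ is at most $1/2$ and their sum is at most $(N-1)/2$. Fill $J_2,J_3,\dots$ in turn, closing a set as soon as its sum of $8z_j^2$ exceeds $1/2$. At most $N-1$ sets are used, and (1.2) holds. Finally, (2.7) gives $\|f_m^1\|\ge\rho/\sqrt8$. $\square$

*Proof of Theorem 1.3.* Assume (ii) and rescale $F$ so that (1.2) holds. For a pure algorithm $\Lambda_{2^s-1}=s$. Hence (2.1) gives $\sum_s(2s+1)\eta_{2^{s+1}}^2<\infty$, which implies (i).

Assume (i), and let $m_i:=2^{2^i-1}$, $i\ge0$. By monotonicity, $\sum_i4^i\eta_{m_i}^2<\infty$. The numbers $\Theta_i:=\sum_{l\ge i}2^{l-i}\eta_{m_l}^2$ therefore satisfy
$$\Theta_i\ge\eta_{m_i}^2,\qquad\Theta_i\ge2\Theta_{i+1},\qquad\sum_i4^i\Theta_i<\infty.$$
Take $\rho^2:=2\Theta_0$. For $s+1\in\Delta_i$ define inductively $n_s:=1$ if $\rho_s^2>4\Theta_i$, and $n_s:=2^i$ otherwise.

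Suppose that the squared norm is at least $2\Theta_i$ at the start of the $2^i$ stages with $s+1\in\Delta_i$. By (2.3), a stage of the first kind leaves it above $2\Theta_i$, and those of the second kind together reduce it by a factor of at most 2. So it stays at least $\Theta_i\ge2\Theta_{i+1}$ throughout these stages. By induction this holds for every $i$. A step $j$ in one of these stages has $j\ge m_i$, so $\|p_j\|\ge\eta_j$ for all $j$.

Each stage of the first kind halves the squared norm. Consequently
$$\sum_sn_s\rho_s^2\le2\rho^2+4\sum_i4^i\Theta_i<\infty.$$
For $j$ in stage $s$ choose $d_j$ between $13\rho_s2^{-s/2}$ and $14\rho_s2^{-s/2}$, so that the sequence decreases and the numbers $d_j,d_j/2$ are all distinct. Then (2.6) holds and $\sum_jd_j^2\le196\sum_sn_s\rho_s^2<\infty$. It remains to apply Lemma 2.3 with $N=2$, $J_2=\mathbb N$ and $z_j=d_j$. $\square$

## 3. Simultaneous approximation in the $\ell_\infty^N$-norm

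We need Sil'nichenko's estimate with its dependence on $\|f\|$. Estimates of this form with the exponent $1/6$ are in [12] and [10]. The comparison of two residuals in the proof below goes back to [4] and [9].

**Lemma 3.1.** *If $f\in B\cdot A_1(\mathcal D)$, then the residuals of the PGA satisfy*
$$\|f_m\|\le C\|f\|^{1-2\alpha}B^{2\alpha}m^{-\alpha}.$$

*Proof.* Assume that $f_m\ne0$. Let $a_k:=\|f_k\|^2$, $y_k:=\|f_{k-1}\|_{\mathcal D}$ and $b_k:=B+\sum_{j\le k}y_j$. Then $a_{k+1}=a_k-y_{k+1}^2$ and $y_{k+1}\ge a_k/b_k$. As in [2], it follows that $b_{k+1}^2/a_{k+1}\ge b_k^2/a_k+1$, whence
$$a_m\le b_m^2/m.\tag{3.1}$$

For $k\le l<m$,
$$a_k=\langle f_k,f_l\rangle+\langle f_k,f_k-f_l\rangle\le b_ky_{l+1}+(b_l-b_k)y_{k+1}.$$
Let $a(b)$ be the piecewise linear function with $a(b_k)=a_k$. Its derivative is $-y(b)$, where $y(b):=y_{k+1}$ on $[b_k,b_{k+1})$. Subtracting $(b-b_k)y_{k+1}$ from both sides, we obtain
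$$a(b)\le b\,y(b')+(b'-b)\,y(b),\qquad B\le b\le b'<b_m.\tag{3.2}$$

Let $x:=(1+\gamma)^{1/(2+\gamma)}=1.275\ldots$. Then $x>\gamma$, and (1.3) says that $x-1+x^{-\gamma-1}=1/\gamma$. Suppose that $T:=b_m/x>B$, and put $I:=\int_B^Tb^\gamma y(b)\,db$. Multiply (3.2), with $b'=xb$, by $b^{\gamma-1}$ and integrate over $[B,T]$. Integrating by parts on the left, and using $\int_T^{xT}y\le a(T)$ on the right, we get
$$\frac1\gamma\big(a(T)T^\gamma-a_0B^\gamma+I\big)\le x^{-\gamma-1}\big(I+(xT)^\gamma a(T)\big)+(x-1)I .$$
The terms with $I$ cancel, leaving $(1-\gamma/x)\,a(T)T^\gamma\le a_0B^\gamma$. Hence $a_mb_m^\gamma\le Ca_0B^\gamma$. This is also true when $b_m\le xB$. With (3.1) it gives $a_m^{1+\gamma/2}\le Ca_0B^\gamma m^{-\gamma/2}$, which is the claim. $\square$

For the lower estimate the companions must belong to $A_1(\mathcal D)$. We arrange that a companion first undergoes a slow run of the PGA, which turns it into a sum of many vectors $zu_{j,0}$.

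**Lemma 3.2.** *For $\beta>\alpha$ there is $c_0=c_0(\beta)>0$ with the following property. For all $n\in\mathbb N$ and $0<z\le c_0n^{-1/2-\beta}$ there are $H'$, $\mathcal D'$, $f\in A_1(\mathcal D')$ and PGA residuals $f_0,\dots,f_L$ such that*
$$\|f_L\|^2=20nz^2,\qquad\|f_L\|_{\mathcal D'}\le z,\qquad\|f_l\|_{\mathcal D'}\ge z\,\frac{\|f_l\|}{\|f_L\|}\quad(l<L).\tag{3.3}$$

*Proof.* Take the example of Theorem 1.4 with $\beta':=(\alpha+\beta)/2$. Let $L$ be the first index with $\|f_L\|_{\mathcal D'}^2\le\|f_L\|^2/(20n)$. Up to that index,
$$c(\beta')^2(l+1)^{-2\beta'}\le\|f_l\|^2\le e^{-l/(20n)}.$$
So $L$ is finite and $L\le C(\beta)\,n\ln(2n)$. Therefore $\|f_L\|\ge\sqrt{20}\,c_0n^{-\beta}\ge\sqrt{20n}\,z$ for a suitable $c_0$. Multiply $f$ by $\sqrt{20n}\,z/\|f_L\|\le1$. $\square$

*Proof of Theorem 1.5.* Consider $H\times\dots\times H$ with the dictionary
$$\{(\mu_1g,\dots,\mu_Ng):g\in\mathcal D,\ |\mu|_2=1\}.$$
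Such elements are used in [5, (3.1)] as part of a larger dictionary. With respect to this smaller one, the pure SWGA2 is exactly the PGA. Lemma 3.1, with $\|F\|\le\sqrt N$ and $B=N$, gives the upper estimate.

For the lower estimate let $\sigma$ be the least integer with $2^\sigma\ge m$. If $N<2\sigma+4$, then $N\le C\ln(2m)$. In that case it suffices to take $f^1$ from Theorem 1.4, with exponent $(\alpha+\beta)/2$, and the other elements equal to zero. Assume from now on that $N\ge2\sigma+4$.

*Step 1. Parameters.* Use stages $0,\dots,\sigma$ of the equalizer, with $\rho\le1/130$ and $n_s:=(\sigma-s+1)^2$. They contain $M\ge m$ steps, and $\|p_M\|\ge\rho/2$ by (2.3). For $j$ in stage $s$ put $d_j:=13\rho2^{-s/2}$. Form $H$, $\mathcal D$ and the list as in Section 2.

Let $\kappa:=2/(1+2\beta)$. Divide the steps of stage $s$ into as few sets as possible, each of cardinality at most $\max\{1,\lfloor(c_0/d_j)^\kappa\rfloor\}$. Since $1-\kappa/2=\beta\kappa$, the total number of sets is at most
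$$\sigma+1+C(\beta)\rho^\kappa\sum_{s\le\sigma}(\sigma-s+1)^22^{s\beta\kappa}\le\frac N2-1+C'(\beta)(\rho m^\beta)^\kappa .$$
This is at most $N-1$ if
$$\rho:=\min\{1/130,\ c(\beta)N^{1/2+\beta}m^{-\beta}\}$$
with $c(\beta)$ small. We take these sets as $J_2,J_3,\dots$ and leave the remaining $J_i$ empty.

*Step 2. The elements.* Put $f^1:=\rho e_1$. If $|J_i|\le1$, put $f^i:=\sum_{j\in J_i}d_ju_{j,0}$ and call this companion *prepared*. It belongs to $A_1(\mathcal D)$ because $\sum_l\theta_l=10$ and $d_j\le1/10$.

Let $n:=|J_i|\ge2$, and let $z$ be the common value of $d_j$ on $J_i$. Take $H',\mathcal D',f$ from Lemma 3.2. Adjoin new orthonormal vectors $\omega_1,\dots,\omega_{12n}$, orthogonal to everything constructed so far, and set
$$v:=z\sum_{a=1}^{12n}\omega_a+z\sum_{j\in J_i}u_{j,0},\qquad\|v\|^2=20nz^2 .$$
Embed $H'$ isometrically by sending $f_L$ to $v$ and its orthogonal complement onto a further new orthogonal summand. Add $\mathcal D'$ and the $\omega_a$ to the dictionary, and call them the *auxiliary elements* of the $i$th companion. Put $f^i:=f$.

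All the $f^i$ now belong to the class $A_1$ of the enlarged dictionary. The auxiliary elements of the $i$th companion are orthogonal to $H_0$, to $H_j$ for $j\notin J_i$, and to the new summands of the other companions.

The *preparation* of the $i$th companion consists of the $L$ steps from Lemma 3.2, followed by steps with $\omega_1,\dots,\omega_{12n}$. It turns $f^i$ into $z\sum_{j\in J_i}u_{j,0}$, after which we call the companion prepared. Let $f'$ be the residual before one of these steps and $y$ the modulus of the coefficient of that step. We claim:

(P) *We have $y\ge z$, and $|\langle f',g\rangle|\le y$ for every auxiliary $g$. The projection of $f'$ onto $H$ is $z'\sum_{j\in J_i}u_{j,0}$ with $|z'|\le y$.*

In the first $L$ steps, $y=\|f'\|_{\mathcal D'}$. The projection of $f'$ onto the span of $H$ and the $\omega_a$ is $\mu v$ with $|\mu|\le\|f'\|/\|v\|$. So (P) follows from (3.3). In the remaining steps $y=z'=z$, and for $g\in\mathcal D'$,
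$$|\langle f',g\rangle|=\frac{|\langle f',v\rangle|\,|\langle v,g\rangle|}{\|v\|^2}\le z\,\frac{|\langle f',v\rangle|}{\|v\|^2}.\tag{3.4}$$
This is at most $z$, which proves (P).

Inequality (3.4) also holds for a prepared residual $f'=z\sum_{j\in J_i}u_{j,r_j}$. Suppose that $z\theta_{r_j+1}\le\lambda$ for all $j\in J_i$. By (2.5), $|\langle u_{j,r},u_{j,0}\rangle|\le10\,\theta_{r+1}$. So $|\langle f',v\rangle|\le10nz\lambda$, and
$$|\langle f',g\rangle|\le\lambda/2\qquad\text{for every auxiliary }g.\tag{3.5}$$

*Step 3. The realization.* At any moment let $\varphi_k$ be the next unused element of the list. Let $\lambda$ be the maximum of $\lambda_k$ and the current numbers $y$ of the unprepared companions. If an unprepared companion has $y=\lambda$, make its next preparatory step. Otherwise use $\varphi_k$. Continue until the list is exhausted.

Since $y\ge z$, a relay element is used only after its companion has been prepared. Also, when $g_{j,1}$ is used, all current numbers $y$ are less than $d_j$, and they do not change while $g_{j,1},\dots,g_{j,6}$ are used. So these six steps are never interrupted. By orthogonality, a preparatory step changes only its own companion, and a step from the list changes no unprepared companion. It follows from (P) that the coordinatewise projection of the residual vector $F$ onto $H$ is always a position of height at most $\lambda$. Thus Lemma 2.2 applies to the original dictionary elements.

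Let $g$ be an auxiliary element of the $i$th companion. If that companion is unprepared, then only the $i$th coordinate of $\langle F,g\rangle$ can be nonzero, and its modulus is at most $\lambda$ by (P). If it is prepared, then this modulus is at most $\lambda/2$ by (3.5). The only other possible nonzero coordinate is then the first, of modulus at most $|p_{\nu-1}|_\infty\le\lambda/13$. In both cases $|\langle F,g\rangle|_1\le\lambda$.

Hence $|\langle F,g\rangle|_q\le\lambda$ on the whole enlarged dictionary, except possibly for due elements of a middle group. When there are such elements, we choose one of them, and they give equal values. The chosen element always gives a value of at least $\lambda$. So every step is allowed for the pure $q$-SWGA.

There are at least $M\ge m$ steps, and the first residual ends at $p_M$. Therefore $\|f_m^1\|\ge\|p_M\|\ge\rho/2$. $\square$

We conclude with a selection rule that avoids this loss. It uses a moving barrier, an idea taken from Batson, Spielman and Srivastava [1]. Put
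$$\varepsilon:=\frac1{64},\qquad T_m:=m+N,\qquad U_m:=2(N/T_m)^\varepsilon .$$
The Barrier Greedy Algorithm (BGA) keeps step 2 and has the following first step.

**1.(BGA)** *Choose any $\varphi_m\in\mathcal D$ for which the new residuals satisfy*
$$\max_i\|f_m^i\|^2<U_m,\qquad\sum_{i=1}^N\big(1-\|f_m^i\|^2/U_m\big)^{-1}\le4N.\tag{3.6}$$

**Theorem 3.1.** *If $f^1,\dots,f^N\in A_1(\mathcal D)$, then such a choice is possible at every step. Consequently*
$$\max_i\|f_m^i\|\le\sqrt2\,(1+m/N)^{-1/128}.$$

*Proof.* Condition (3.6) holds for $m=0$. Assume that it holds up to $m$, and write
$$T:=T_m,\qquad U:=U_{m+1},\qquad\delta_i:=1-\|f_m^i\|^2/U,\qquad W:=\sum_i\delta_i^{-2}.$$
By (3.6), $1-\|f_m^i\|^2/U_m\ge1/(4N)$. Since $U_m/U\le1+\varepsilon/T$, this number exceeds $\delta_i$ by at most $\varepsilon/T$. Hence $\delta_i>0$ and
$$\sum_i\delta_i^{-1}\le\min\{5N,\ 4N+\varepsilon W/T\}.$$
If $\sum_i\delta_i^{-1}\le4N$, any element will do. Otherwise $W\ge16N$. With $v_i(g):=\langle f_m^i,g\rangle^2/U$, it then suffices to find $g\in\mathcal D$ for which
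$$\Gamma(g):=\sum_i\Big(\frac1{\delta_i}-\frac1{\delta_i+v_i(g)}\Big)\ge\frac{W}{64T}.\tag{3.7}$$

Let $I_1$ be the set of $i$ such that $v_i(g)\ge\delta_i$ for some $g$. If $\sum_{I_1}\delta_i^{-2}\ge W/4$, then some $i\in I_1$ has $\delta_i^{-1}\ge W/(20N)$. The corresponding $g$ gives $\Gamma(g)\ge W/(40N)$, and (3.7) holds.

In the opposite case let $I_2:=\{i\notin I_1:\delta_i<1/2\}$. The indices with $\delta_i\ge1/2$ contribute at most $4N\le W/4$ to $W$, so $\sum_{I_2}\delta_i^{-2}\ge W/2$. Let $\mu$ be the probability vector on $I_2$ proportional to $\delta_i^{-2}$, and put
$$Y^2:=\sup_{g\in\mathcal D}\sum_i\mu_i\langle f_m^i,g\rangle^2,\qquad a_k:=\sum_i\mu_i\|f_k^i\|^2 .$$
Then $\sup_g\Gamma(g)\ge WY^2/(4U)$. Moreover $a_0\le1$, $a_k\le U_k$ for $k\le m$, and $a_m\ge U/2$.

Substitute $f_m^i=f^i-\sum_{k\le m}\langle f_{k-1}^i,\varphi_k\rangle\varphi_k$ for one factor in $\|f_m^i\|^2$. Since $\mu_i^{1/2}\|f_m^i\|_{\mathcal D}\le Y$, the Cauchy inequality gives
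$$a_m\le Y\Big(N^{1/2}+\sum_{k=1}^m(a_{k-1}-a_k)^{1/2}\Big)\le Y(ZQ)^{1/2},$$
where
$$Z:=N^{1/2}+\sum_{k=1}^mT_k^{-1/2}\le2T^{1/2},\qquad Q:=N^{1/2}+\sum_{k=1}^mT_k^{1/2}(a_{k-1}-a_k).$$
Summing by parts and using $U_{k-1}\le(1+\varepsilon)U_k$, we get
$$\begin{aligned}
Q&\le2N^{1/2}+\sum_{k=1}^m\big(T_k^{1/2}-T_{k-1}^{1/2}\big)U_{k-1}\\
&\le2N^{1/2}+(1+\varepsilon)\int_N^Tu^{-1/2}(N/u)^\varepsilon\,du\le\frac{1+\varepsilon}{1-2\varepsilon}\,T^{1/2}U_m\le\frac32\,T^{1/2}U .
\end{aligned}$$
Thus $Y^2\ge U/(12T)$ and $\sup_g\Gamma(g)\ge W/(48T)$. Hence some $g$ satisfies (3.7). $\square$

The exponent $1/128$ has not been optimized. Unlike the exponent in [5, Theorem 3.5], it does not depend on $N$. The order $N$ of the number of steps needed for a small fixed error cannot be reduced, as is seen by taking $N$ distinct elements of an orthonormal dictionary.

## References

[1] J. Batson, D.A. Spielman and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput. **41** (2012), 1704–1721.

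[2] R.A. DeVore and V.N. Temlyakov, *Some remarks on greedy algorithms*, Adv. Comput. Math. **5** (1996), 173–187.

[3] J.M. Klusowski and J.W. Siegel, *Sharp convergence rates for matching pursuit*, IEEE Trans. Inform. Theory **71** (2025), no. 7; arXiv:2307.07679.

[4] S.V. Konyagin and V.N. Temlyakov, *Rate of convergence of Pure Greedy Algorithm*, East J. Approx. **5** (1999), 493–499.

[5] D. Leviatan and V.N. Temlyakov, *Simultaneous approximation by greedy algorithms*, Adv. Comput. Math. **25** (2006), 73–90.

[6] E.D. Livshitz and V.N. Temlyakov, *On convergence of weak greedy algorithms*, Trudy Mat. Inst. Steklova **232** (2001), 236–247.

[7] A. Lutoborski and V.N. Temlyakov, *Vector greedy algorithms*, J. Complexity **19** (2003), 458–473.

[8] M. Novikov, *A closed-form convergence criterion for the weak greedy algorithm*, arXiv:2606.14467 (2026).

[9] A.V. Sil'nichenko, *Rate of convergence of greedy algorithms*, Math. Notes **76** (2004), 582–586.

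[10] A.S. Spivak and V.N. Temlyakov, *On weak greedy algorithms*, arXiv:2604.26064 (2026).

[11] V.N. Temlyakov, *A criterion for convergence of weak greedy algorithms*, Adv. Comput. Math. **17** (2002), 269–280.

[12] V.N. Temlyakov, *On the rate of convergence of greedy algorithms*, arXiv:2304.06423 (2023).
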